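# The Search Cost of Coordinated Trading: Finding Profitable Trades without Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coordinated multilateral trading, groups of participants arrange their own trades and the system operator only protects the network. The efficiency argument for this design assumes that profitable trades get found. We bound the cost of finding them. The setting is a DC network with finitely many scenarios, public quantity limits and positions, and groups that accept a suggested trade when they gain from it.

Our main result concerns constant private marginal utilities. We give a *blind* rule, which draws each suggestion from a distribution determined by the current quantities and uses no prices, cost data or past answers. If the initial dispatch is moved a fraction $\eta$ toward the center of the feasible set, the rule removes all but a fraction $\epsilon$ of the welfare gap in an expected $O(m^3\log m\,\log\frac{2}{\eta\epsilon})$ suggestions. Here $m$ counts the quantity and line flow variables, and the bound depends on no other data. For smooth concave utilities, a rule with memory needs $O(m^2\log^2\frac m\epsilon)$ suggestions from any interior dispatch, with accuracy measured relative to a smoothness bound. In contrast, small groups can need exponentially many meetings if they are drawn without regard to the state, or if trading starts from zero.

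## I. Introduction

A conventional electricity market collects cost data, computes a dispatch and announces prices. Wu and Varaiya [1] proposed to do without these steps. Participants negotiate balanced trades privately, and the system operator (SO) checks them against the line limits. Qin, Rajagopal and Varaiya [2] extended this design to contingent contracts, with distribution systems in mind.

The design leaves a search problem to the participants. When lines are congested, or when inflexible participants link several scenarios, a profitable trade may need many parties at once. Prices would tell each of them whether to join. Without prices, there are exponentially many groups to try. The efficiency theorem of [2] assumes that worthwhile trades are eventually identified. Its authors suggest drawing groups at random, and they leave open the design of platforms that reduce the search cost. The question is basic to the proposal: if fast search required a party that gathers costs and computes prices, the central market would return under another name.

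We show that no such party is needed when marginal utilities are constant and trading starts at a slightly interior dispatch. A marketplace can make random suggestions based on how much room each participant and each line has left. Participants answer yes or no, and their self-interest drives the dispatch toward the optimum at a geometric rate.

### A. Contributions and Organization

Section II gives the model and Section III the trading process. We then prove three results.

1. For constant marginal utilities and a seeded start, a blind rule has polynomial search cost, with logarithmic dependence on the accuracy and on the size of the seed (Theorem 1, Section IV).
2. For smooth concave utilities and an interior start, a rule that remembers the answers has polynomial search cost (Theorem 2, Section V).
3. Without the seed, or without state-dependent selection of groups, the search cost of small groups can be exponential. In the same examples, our group size is within one of the least that allows logarithmic dependence on the seed (Theorem 3, Section VI).

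In both positive results every state is feasible and no accepted trade lowers the welfare of its parties. Proofs are in the appendices.

### B. Related Literature

Other decentralized designs coordinate through prices. They include the transmission market of Chao and Peck [3], peer-to-peer markets with network constraints [4], [5], and offer dynamics in trading networks [6], [7]. Heal's planning procedure [8] announces no prices, but firms report their marginal products.

In optimization terms, a trade is a sparse feasible step. Such steps go back to Rockafellar's elementary vectors [9]. Polynomial bounds are known when the step is selected using the objective [10], [11], [12]. For randomly selected working sets, the available bounds have an exponent that grows with the number of coupling constraints [13]. Theorem 3 shows that this growth is real.

Two classical methods propose moves without consulting the objective. The random edge simplex rule can take superpolynomially many steps [14]. Improving hit-and-run moves all variables at once, and its polynomial bound is for special objectives [15]. We know of no earlier objective-independent proposal rule with sparse steps that makes hill climbing polynomial on every linear program.

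Several of our tools are borrowed. The potential function adapts Karmarkar's [16], which Wallacher and Zimmermann [12] combined with circuit steps. Random steps in the barrier metric appear in the Dikin walk [17]. Groups are drawn by volume sampling [18], which has also been used in coordinate descent [19]. Theorem 2 builds on the center of gravity method and on recovering a gradient direction from comparisons [20], [21]. Its additional ingredient is a way to obtain each cut through small groups, without any loss of welfare.

### C. Notation

We write $[m]=\{1,\dots,m\}$, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The volume of the parallelepiped spanned by $x_1,\dots,x_p$ is $\operatorname{vol}(x_1,\dots,x_p)$, and the empty list has volume one. Constants in $O(\cdot)$ are absolute.

## II. Formulation

### A. Network Model

We use the DC model of [2]. Nodal injections sum to zero, and line flows are linear in the injections. There are $L$ lines with flow limits.

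### B. Uncertainty and Participant Model

There are $S$ scenarios, and the network constraints must hold in each. A day-ahead (DA) participant chooses one quantity for all scenarios. A real-time (RT) participant chooses one quantity per scenario. We call each such quantity an *order*, and a participant may hold several.

An order lies in a bounded interval. It contributes a concave term, weighted by scenario probabilities, to its owner's expected utility. Utility is transferable. The network, the intervals and the current quantities are public, while the utilities are private.

### C. Efficiency Benchmark

Collect all orders and the $SL$ line flows in a vector $z$. Delete the coordinates that are constant on the feasible set, and rescale the others so that each has range exactly $[0,1]$ on it. The feasible set becomes
$$Z=\{z\in[0,1]^m: z-\bar z\in\mathcal T\},$$
where $\bar z$ is any feasible state and $\mathcal T$ is a linear subspace. Elements of $\mathcal T$ are *trades*. The set $Z^\circ=Z\cap(0,1)^m$ of *interior* states is nonempty. Put
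$$D=\dim\mathcal T,\qquad r=m-D\le S(L+1).$$
We assume $D\ge2$, since otherwise there is at most one direction of trade.

Welfare is $U(z)=\sum_j u_j(z_j)$, with $u_j=0$ for line flows. Its maximum over $Z$ is $U^\star$, and the *gap* is $\Delta(z)=U^\star-U(z)$.

A nonzero trade is *elementary* if its support is minimal. Every trade $v$ is a sum of at most $D$ elementary trades whose nonzero entries have the same signs as those of $v$ [9]. Such a sum is called *conformal*.

Let $k^\star$ be the largest number of orders in an elementary trade. If all participants are RT, then $k^\star\le L+2$. If the network is also radial, then $k^\star=2$.

## III. Trading Process

**Definition 1 (Offer).** An offer at state $z$ is a trade $v$ with $z+v\in Z$. It is put to the owners of the orders that it changes. They accept if $U(z+v)>U(z)$ and decline if $U(z+v)<U(z)$. Ties may be resolved in any way. An accepted offer is carried out.

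The gain from an offer depends only on its parties. As in [1], [2], they divide it privately and do not act strategically. Offers are feasible, so the SO never has to curtail them.

**Definition 2 (Blind rule).** A rule for making offers is blind if the distribution of the next offer depends only on $Z$ and the current state.

We measure the room left at an interior state by
$$\phi(z)=\sum_{j\in[m]}\big(\ln z_j+\ln(1-z_j)\big).$$
Its maximizer over $Z^\circ$ is the *center* $z^c$.

**Definition 3 (Seed).** For $\eta\in(0,1]$, a state is $\eta$-seeded if it equals $(1-\eta)\bar z+\eta z^c$ for some $\bar z\in Z$.

The seed is the only step that is not voluntary. It moves each order by at most a fraction $\eta$ of its range, and it can serve as the initial trade that the SO selects in [2].

Fix $z\in Z^\circ$. A trade $v$ changes the $2m$ slacks $z_j$ and $1-z_j$ by the relative amounts
$$\rho(v)=\Big(\frac{v_j}{z_j},\ \frac{-v_j}{1-z_j}\Big)_{j\in[m]}.$$
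Give $\mathcal T$ the inner product $\langle v,v'\rangle=\rho(v)^\top\rho(v')$, with norm $\|\cdot\|$. Put $w_j=(z_j^{-2}+(1-z_j)^{-2})^{-1/2}$. Define $g,a_1,\dots,a_m\in\mathcal T$ by
$$\langle g,v\rangle=\sum_l\rho_l(v),\qquad \langle a_j,v\rangle=v_j/w_j .$$
Thus $g$ is the gradient of $\phi$, and $\sum_j\langle a_j,v\rangle^2=\|v\|^2$. All these objects are computed from public data.

Let $\Theta$ be the set of integer powers of two in $(\frac1{200m},2m]$, and let $\kappa=10^{-6}/|\Theta|$. The process is as follows.

**Step 1. Initialization.** The SO sets an $\eta$-seeded state.

**Step 2. Selection.** Draw $J\subset[m]$ of size $D-2$ with probability proportional to $\operatorname{vol}(a_j:j\in J)^2$. The trades that leave $J$ unchanged form a plane $V$. Let $P$ be the orthogonal projection onto $V$.

**Step 3. Offer.** Toss a fair coin to choose between two kinds of offer.

- *Restoring.* Draw $t$ uniformly from $\Theta$. If $t\ge\|Pg\|$, make no offer. Otherwise choose at random one of the two unit vectors $\omega\in V$ with $\langle g,\omega\rangle=t$, and offer $v=\frac12\min(1,t)\,\omega$.
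- *Exploring.* Draw a uniform unit vector $\omega\in V$ and offer $v=\delta\omega$, where
$$\delta=\frac{\kappa}{D}\cdot\frac{\|Pg\|+D^{-1/2}}{1+\|g\|^2}.$$

**Step 4. Update.** If the offer is accepted, replace $z$ by $z+v$. Go to Step 2.

**Remark 1 (Who is invited).** Write $\mathcal T=\ker A$, where $A$ has $r$ independent rows. By the identity between complementary minors, Step 2 has an equivalent description. Draw $r$ coordinates $B$ with probability proportional to $\det(A_B)^2\prod_{j\in B}w_j^2$, add two more uniformly at random, and freeze the rest. The set $B$ favors orders and lines with room to move both ways, which can absorb what the two newcomers trade. This sampling takes polynomial time [18].

**Remark 2 (Group size).** An offer changes at most $r+2$ coordinates. It is also a combination of two elementary trades, since two of them span $V$. It therefore has at most $\min(r+2,2k^\star)$ parties. This is at most $L+3$ with one scenario, and at most four on a radial network with RT participants.

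## IV. Economic Efficiency

**Theorem 1 (Blind trade discovery).** *Suppose every $u_j$ is affine and offers are answered as in Definition 1. Start the process of Section III at an $\eta$-seeded state $z^0$. Then all states are interior and welfare never decreases. For every $\epsilon\in(0,1)$, the expected number of iterations until $\Delta(z)\le\epsilon\Delta(z^0)$ is*
$$O\Big(D^2\,m\log m\,\log\frac{2}{\eta\epsilon}\Big).$$

The rule is blind, and it is the same for every $\epsilon$ and $\eta$. The bound does not involve reactances, capacities, probabilities or utilities.

The difficulty is that trades of little value can use up the room that a valuable trade needs. A blind marketplace cannot tell which trades are of little value, and it cannot reverse them, since a reversal would be declined. Restoring offers solve this problem. In a plane there is a profitable direction that also creates room, unless the gradients of welfare and of $\phi$ are opposed or one of them vanishes. The first lemma shows that the sampled planes detect any misalignment of the two gradients, although they involve few participants.

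**Lemma 1 (Isotropy).** *For all $x,y\in\mathcal T$,*
$$\mathbb E\operatorname{vol}(Px,Py)^2=\frac{\operatorname{vol}(x,y)^2}{\binom D2},\qquad \mathbb E\langle Px,Py\rangle=\frac2D\langle x,y\rangle .$$

When the gradients are nearly opposed, room is converted into welfare at about the same rate in all directions. That rate is high compared with the gap per variable, so exploring offers make progress.

One potential function covers both cases. Suppose $U$ is affine and not constant on $Z$, and let $\nu>0$ be the norm of its gradient at $z^c$. Define
$$\chi(z)=\sqrt m\,\operatorname{clip}\Big(\frac{U(z)-U(z^c)}{\nu}\Big),\qquad \Psi=\phi-8m\ln\Delta+\chi,$$
where $\operatorname{clip}$ truncates to $[-1,1]$.

**Lemma 2 (Drift).** *For such $U$, one iteration from any interior state increases $\Psi$ by at least $\kappa/(200D^2)$ in expectation.*

**Remark 3 (Absence of memory).** With affine utilities, a marketplace with memory could learn the objective from tiny trades and then optimize it. Theorem 1 shows that this is unnecessary. Several marketplaces can take turns making offers while sharing only the public state. This is not a privacy guarantee, since the state itself reflects past answers.

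**Remark 4 (Stepwise bids).** A participant with a concave piecewise linear utility can list each segment as an order. Theorem 1 applies if it answers according to the listed values. Its true utility is never below the listed total, and the two optimal values agree. The true gap is therefore at most the listed gap, although an individual trade need not raise true welfare.

**Remark 5 (Algorithmic interpretation).** Every polytope is affinely equivalent to some $Z$. Theorem 1 thus attaches to each polytope a single sparse proposal distribution. With it, plain hill climbing from a seeded point is polynomial for every linear objective.

## V. Concave Utilities

With private curvature, the public intervals no longer show which participants can absorb a trade cheaply. A marketplace that remembers the answers can handle this case with groups of the same size.

**Theorem 2 (Discovery with memory).** *Suppose every $u_j$ is concave and differentiable, $|u_j'|\le G$, and $u_j'$ is $G$-Lipschitz. Suppose offers are answered as in Definition 1. For each interior initial state and each $\epsilon\in(0,1)$, there is a deterministic rule that sees only public data and the answers, and reaches $\Delta\le\epsilon G$ within*
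$$O\big(D^2\log^2(m/\epsilon)\big)$$
*offers. Each offer has at most $\min(r+2,2k^\star)$ parties.*

The rule maintains a convex set of candidate dispatches. It splits the move to the centroid of this set conformally and offers each piece in successively halved amounts. By concavity, carrying out one piece can only make the others less attractive. After one pass, the remaining move therefore has essentially no first-order gain, and a constant fraction of the candidate set can be discarded.

Theorem 2 counts offers and not the marketplace's computation. Unlike the blind rule, this rule does estimate ratios of marginal gains.

## VI. Examples

Consider one bus with $S$ scenarios and $S+1$ classes of $M\ge2$ participants each. Class $0$ consists of DA loads. Class $s$ consists of producers available only in scenario $s$. Every quantity lies in $[0,1]$, and balance requires all class totals to be equal. There are $n=m=(S+1)M$ participants, $r=S$, and $z^c=(\frac12,\dots,\frac12)$.

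We allow any randomized procedure that convenes at most $k$ participants at a time. A group may make any feasible trade that does not lower its welfare.

**Theorem 3 (Exponential search).** *Let $1\le T\le\frac12(n/k)^{S+1}$.*

*(i) Suppose trading starts at zero, and groups are chosen using the public data and the trades observed. For some affine utilities, with probability at least $1/2$, no trade occurs in $T$ meetings although the gap is positive. The same holds from the start $z^c$ for some concave piecewise linear utilities.*

*(ii) Suppose trading starts at $z^0=\eta z^c$, with $T\le1/(4n\eta)$, and the sequence of groups is drawn in advance using only public data. For some affine utilities, with probability at least $1/2$, the gap after $T$ meetings is at least $\Delta(z^0)/3$.*

*(iii) If $k\le S$, the gap bound in (ii) holds surely for every $T\le1/(4n\eta)$, however the groups are chosen.*

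For instance, take $M=4$, $k=S+2$ and $\eta=2^{-n/4}/(2n)$. Under any fixed distribution over groups of this size, some market needs $2^{\Omega(n)}$ meetings to remove three quarters of the gap. The blind rule does so in an expected $O(n^4\log n)$ iterations, with the same group size and the same start.

Part (i) shows that the seed in Theorem 1 and the smoothness in Theorem 2 cannot simply be dropped. Part (iii) shows that at least $S+1$ parties are needed for logarithmic dependence on $\eta$, while our offers use at most $S+2$.

**Remark 6 (Loop flows).** The same examples arise without uncertainty. Join $S$ producer buses to a load bus by identical unconstrained lines, and join consecutive producer buses by lines with limit zero. The producer buses must then inject equal amounts. After rescaling the loads, the feasible set is the one above.

## VII. Concluding Remarks and Open Questions

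In the model of [2], the search for profitable trades can be exponentially long if groups form at random. It takes polynomially many meetings when trading starts slightly inside the feasible set and suggestions respond to the state. For constant marginal utilities, the current quantities are all that the marketplace needs. Several questions remain.

- *Sharper rates.* We have not optimized the constants, which are large, and we do not claim that the powers of $m$ are optimal.
- *Private curvature.* We do not know whether a natural blind rule matches Theorem 1 for smooth concave utilities.
- *Participant behavior.* Our groups accept arbitrarily small gains. Fixed transaction costs and strategic refusals need a different analysis.

## Appendix A. Proof of Lemma 1

Write $a_J=(a_j)_{j\in J}$. If $x,y$ are linearly dependent, both sides of the first identity vanish. Otherwise let $a_j'$ be the projection of $a_j$ onto the $(D-2)$-dimensional space $F=\{x,y\}^\perp$.

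When $\operatorname{vol}(a_J)>0$, the plane $V$ is the orthogonal complement of $a_J$. Hence
$$\operatorname{vol}(a_J)^2\operatorname{vol}(Px,Py)^2=\operatorname{vol}(a_J,x,y)^2=\operatorname{vol}(x,y)^2\operatorname{vol}(a_J')^2 .$$
When $\operatorname{vol}(a_J)=0$, the last expression is also zero.

We have $\sum_j\langle a_j',v\rangle^2=\|v\|^2$ for $v\in F$, so the Cauchy–Binet formula gives $\sum_J\operatorname{vol}(a'_J)^2=1$. Therefore
$$\sum_J\operatorname{vol}(a_J)^2\operatorname{vol}(Px,Py)^2=\operatorname{vol}(x,y)^2 .$$
Sum this over the unordered pairs from an orthonormal basis of $\mathcal T$. For each plane, the terms $\operatorname{vol}(Px,Py)^2$ add to one, again by Cauchy–Binet. Thus $\sum_J\operatorname{vol}(a_J)^2=\binom D2$, and the first identity follows.

Now fix $x$ and let $y$ run through an orthonormal basis. The terms $\operatorname{vol}(Px,Py)^2$ add to $\|Px\|^2$, and the terms $\operatorname{vol}(x,y)^2$ add to $(D-1)\|x\|^2$. So $\mathbb E\|Px\|^2=2\|x\|^2/D$, and polarization gives the second identity. ∎

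## Appendix B. Proofs of Lemma 2 and Theorem 1

Cauchy–Schwarz gives $\|g\|\le\sqrt{2m}$. If $\|v\|\le1$, then $z+v\in Z$. If $\|v\|\le\frac12$, then $z+v\in Z^\circ$, and the bound $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$ gives
$$\phi(z+v)-\phi(z)\ge\langle g,v\rangle-\|v\|^2 .\tag{1}$$
Every offer has norm at most $\frac12$, and exploring offers have $\delta\le\kappa$.

### Proof of Lemma 2

Let $c\in\mathcal T$ be the gradient of $U$ at $z$, so that $U(z+v)-U(z)=\langle c,v\rangle$. Since $U$ is not constant, $c\ne0$ and $\Delta=\Delta(z)>0$. Write
$$g=e-\tau c,\qquad \langle e,c\rangle=0,\qquad \gamma=\|g\|.$$
The vector $e$ measures the misalignment of the two gradients.

Denote changes in one iteration by $d\Psi$ and $d\chi$. For an accepted offer, $\langle c,v\rangle\ge0$ and $d\chi\ge0$. By (1) and $-\ln(1-x)\ge x$,
$$d\Psi\ge\langle g,v\rangle-\|v\|^2+\frac{8m}{\Delta}\langle c,v\rangle+d\chi .\tag{2}$$

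**(a) Restoring offers.** Put $f(t)=\min(t,t^2)$ and $s=\frac12\min(1,t)$. By (2), an accepted restoring offer has $d\Psi\ge st-s^2\ge f(t)/4$. In particular, such offers never lower $\Psi$.

Let $X=\operatorname{vol}(Pg,Pc)/\|c\|$, so that $X\le\|Pg\|$. We claim that if $t<X$, one of the two possible offers is strictly profitable.

Choose orthonormal coordinates in $V$ with $Pg=(p,0)$, $p>0$, and $Pc=(c_1,c_2)$. The two directions are
$$\omega_\pm=\big(t/p,\ \pm\sqrt{1-t^2/p^2}\big).$$
Since $X=p|c_2|/\|c\|$, the condition $t<X$ gives $t/p<|c_2|/\|Pc\|$. It follows that $\sqrt{1-t^2/p^2}>|c_1|/\|Pc\|$. Hence
$$\max_\pm\langle c,\omega_\pm\rangle\ge|c_2|\sqrt{1-t^2/p^2}-|c_1|\,t/p>0,$$
as claimed.

Let $t_0=\min\Theta\le1/(100D)$. If $X>t_0$, some $t\in\Theta$ lies in $[X/2,X)$. This $t$ and a profitable direction are drawn with probability at least $1/(2|\Theta|)$, and $f(t)\ge f(X)/4$. Thus
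$$\mathbb E[d\Psi\mid\text{restoring}]\ge\frac{\mathbb Ef(X)-t_0^2}{32|\Theta|}.$$

We have $\operatorname{vol}(g,c)=\|e\|\|c\|$. Projection does not increase area, so $X\le\|e\|$. By Lemma 1,
$$\mathbb Ef(X)\ge\frac{\mathbb EX^2}{\max(1,\|e\|)}\ge\frac{2f(\|e\|)}{D^2}.$$
Consequently, if $\|e\|\ge1/50$,
$$\mathbb E[d\Psi\mid\text{restoring}]\ge\frac{7\cdot10^{-4}}{32|\Theta|D^2}\ge\frac{20\kappa}{D^2}.\tag{3}$$

**(b) The cost of exploring offers.** Put $\beta=\kappa/(D(1+\gamma^2))$, so that $\delta=\beta(\|Pg\|+D^{-1/2})$. Lemma 1 and Cauchy–Schwarz give, for every $x\in\mathcal T$,
$$\mathbb E\big[\delta\|Px\|\big]\le\frac{2\beta}{D}(1+\gamma)\|x\|,\qquad 
\mathbb E\delta^2\le\frac{4\beta^2(1+\gamma^2)}{D}\le\frac{2\kappa^2}{D^2}.\tag{4}$$
By (2), $d\Psi\ge-\delta\|Pg\|-\delta^2$ whether or not the offer is accepted. Since $\gamma(1+\gamma)\le\frac54(1+\gamma^2)$,
$$\mathbb E[d\Psi\mid\text{exploring}]\ge-3\kappa/D^2 .$$
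Together with (3), this proves the lemma when $\|e\|\ge1/50$. Assume from now on that $\|e\|<1/50$.

**(c) The gain from exploring offers.** Let $z^\star$ be optimal and put $y=z^\star-z$. Each of the $2m$ entries of $\rho(y)$ is at least $-1$, so
$$\langle g,y\rangle=\sum_l\rho_l(y)\ge\sum_l|\rho_l(y)|-4m\ge\|y\|-4m .$$
Therefore
$$\tau\Delta=\langle e,y\rangle-\langle g,y\rangle\le4m .$$
It follows that $8m/\Delta-\tau\ge|\tau|$, whatever the sign of $\tau$.

Every strictly profitable offer is accepted. So (2) gives, for accepted and declined offers alike,
$$d\Psi\ge|\tau|\langle c,v\rangle^+-\langle e,v\rangle^--\|v\|^2+d\chi .$$
For a uniform unit vector $\omega\in V$, both $\langle x,\omega\rangle^+$ and $\langle x,\omega\rangle^-$ have mean $\|Px\|/\pi$. Moreover, by Lemma 1,
$$\mathbb E\big[\delta|\tau|\|Pc\|\big]\ge\beta\,\mathbb E\big[\|Pg\|\|P(g-e)\|\big]\ge\frac{2\beta}{D}\langle g,g-e\rangle=\frac{2\beta}{D}\big(\gamma^2-\|e\|^2\big).$$
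Using (4) with $x=e$, we obtain
$$\mathbb E[d\Psi\mid\text{exploring}]\ge\frac{2\beta}{\pi D}\big(\gamma^2-\|e\|^2-(1+\gamma)\|e\|\big)+\mathbb E[d\chi\mid\text{exploring}]-\frac{2\kappa^2}{D^2}.\tag{5}$$

**(d) States near the center.** Suppose $\gamma<\frac14$. Now put $y=z^c-z$ and $\rho=\rho(y)$. Optimality of $z^c$ for $\phi$ gives $\sum_l\rho_l/(1+\rho_l)=0$. Thus
$$\gamma\|y\|\ge\sum_l\rho_l=\sum_l\frac{\rho_l^2}{1+\rho_l}\ge\frac{\|y\|^2}{1+\|y\|},$$
and so $\|y\|<\frac13$.

Each slack at $z^c$ is therefore between $\frac23$ and $\frac43$ of its value at $z$. This gives
$$\tfrac34\nu\le\|c\|\le\tfrac32\nu,\qquad |U(z)-U(z^c)|\le\nu/2 .$$
An exploring offer changes $U$ by at most $\frac32\kappa\nu$. The truncation in $\chi$ is thus inactive, and $d\chi=\sqrt m\,\langle c,v\rangle^+/\nu$.

We have $\delta\ge\beta D^{-1/2}$, $m\ge D$, and $\mathbb E\|Pc\|\ge\mathbb E\|Pc\|^2/\|c\|=2\|c\|/D$. Hence
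$$\mathbb E[d\chi\mid\text{exploring}]\ge\frac34\cdot\frac{2\beta}{\pi D}.\tag{6}$$

**(e) Conclusion.** By (5), (6) and $\|e\|<1/50$,
$$\mathbb E[d\Psi\mid\text{exploring}]\ge\frac{2\kappa}{\pi D^2}\cdot\frac{\gamma^2-0.02\gamma-0.0204+\frac34\mathbf 1\{\gamma<\frac14\}}{1+\gamma^2}-\frac{2\kappa^2}{D^2}.$$
The second fraction is at least $0.03$. This is immediate for $\gamma<\frac14$. For $\gamma\ge\frac14$, it holds because $0.97\gamma^2-0.02\gamma-0.0504$ is positive at $\frac14$ and increasing from there.

The right side is therefore at least $\kappa/(100D^2)$. Exploring offers have probability $\frac12$, and restoring offers never lower $\Psi$. ∎

### Proof of Theorem 1

All states are interior because offers have norm at most $\frac12$. Welfare is monotone by Definition 1. We may assume that $U$ is not constant.

For every offer, $z+2v$ is feasible, so one trade removes at most half of the gap. Let $T$ be the first iteration at which $\Delta\le\epsilon\Delta(z^0)$. Up to and including iteration $T$, the gap is at least $\epsilon\Delta(z^0)/2$.

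Each slack at $z^0$ is at least $\eta$ times its value at $z^c$. Hence $\phi(z)-\phi(z^0)\le2m\ln(1/\eta)$ for every interior $z$. Up to iteration $T$, then,
$$\Psi(z)-\Psi(z^0)\le 2m\ln\frac1\eta+8m\ln\frac2\epsilon+2\sqrt m=:\Gamma .$$
The increments of $\Psi$ are bounded, so Lemma 2 gives
$$\frac{\kappa}{200D^2}\,\mathbb E\min(T,t)\le\Gamma\qquad\text{for every } t.$$
Let $t\to\infty$ and use $1/\kappa=O(\log m)$. ∎

## Appendix C. Proof of Theorem 2

Rescale utilities so that $G=1$, which changes no answer. Gradients in this appendix are Euclidean. Put
$$\sigma=\frac{\epsilon}{4m},\qquad \zeta=\frac{\epsilon}{40D^2},\qquad b=\Big\lceil\log_2\frac m\zeta\Big\rceil .$$
Let $z^0$ be the initial state and $z^\star$ an optimum. Define
$$K_0=\sigma z^0+(1-\sigma)Z,\qquad z'=\sigma z^0+(1-\sigma)z^\star,\qquad K^\star=(1-\sigma)z'+\sigma K_0 .$$
Then $K^\star\subset K_0\subset Z^\circ$. The $D$-dimensional volume of $K^\star$ is $\sigma^D$ times that of $K_0$, and $U\ge U^\star-\epsilon/2$ on $K^\star$.

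Take a basis matrix of $\mathcal T$, and choose the set $I$ of $D$ rows whose determinant is largest in absolute value. By Cramer's rule, there are elementary trades $f^j$, $j\in I$, with the following properties:

- All entries of $f^j$ lie in $[-1,1]$, and $f^j$ vanishes on $I\setminus\{j\}$.
- Every $v\in\mathcal T$ equals $\sum_{j\in I}v_jf^j$.

The rule maintains a convex set $K$, initially $K_0$. Each round has three parts. Let $q$ be the centroid of $K$ and $x$ the state at the start of the round.

**(a) Trading toward the centroid.** Decompose $q-x=\sum_hv^h$ conformally into at most $D$ elementary trades. For each $h$ in turn, offer $v^h$. If it is declined, offer $2^{-1}v^h,\dots,2^{-b}v^h$ in order. Each coordinate stays between its values at $x$ and $q$, so all states are interior.

Suppose $v^h$ is declined. We claim that after the answer to $2^{-i}v^h$, the current state $z$ satisfies $U(z+2^{-i}v^h)\le U(z)$. This is clear after a refusal. After an acceptance from the previous state $\tilde z$, induction gives
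$$U(z+2^{-i}v^h)=U(\tilde z+2^{-(i-1)}v^h)\le U(\tilde z)\le U(z).$$
Taking $i=b$ and using smoothness yields $\nabla U(z)^\top v^h\le m2^{-b}\le\zeta$.

Later pieces move each coordinate in the support of $v^h$ only in the direction of $v^h$. Since each $u_j$ is concave, they cannot increase $\nabla U^\top v^h$. Let $y$ be the state after the pass. Then $q-y$ is a combination of the declined pieces with coefficients in $[0,1]$, so
$$\nabla U(y)^\top(q-y)\le D\zeta\le\epsilon/8 .\tag{7}$$

**(b) Estimating a direction.** Write $R(v)=\nabla U(y)^\top v$. To *test* a trade $v$ with entries in $[-3,3]$, offer a small positive multiple of it. There are $O(Db)$ tests in a round. By smoothness, the multiple can be fixed from public data so that the state stays interior throughout the tests and
$$\text{acceptance implies }R(v)\ge-\zeta,\qquad\text{refusal implies }R(v)\le\zeta .$$

Assume $\Delta(y)>\epsilon$. Concavity gives $R(z^\star-y)>\epsilon$, and hence $\bar R:=\max_j|R(f^j)|>\epsilon/D$.

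Run through the $2D$ trades $\pm f^j$ while keeping an incumbent. Test each challenger minus the incumbent, and replace the incumbent upon acceptance. The final incumbent $f^\ast$ satisfies
$$m\ge R(f^\ast)\ge\bar R-2D\zeta\ge\bar R/2>0 .$$
For each $j\in I$, perform $b$ bisection steps on $\theta\in[-2,2]$ by testing $f^j-\theta f^\ast$. This produces $\theta_j$ with
$$|R(f^j)-\theta_jR(f^\ast)|\le\zeta+4m2^{-b}\le5\zeta .$$
Put $\lambda(v)=\sum_{j\in I}\theta_jv_j$. For any difference $v$ of two feasible states,
$$|R(v)-R(f^\ast)\lambda(v)|\le5D\zeta\le\epsilon/8 .\tag{8}$$

**(c) Cutting.** If $\lambda=0$, stop. Otherwise replace $K$ by $\{z\in K:\lambda(z-q)\ge0\}$.

Suppose $\Delta(y)>\epsilon$ and $z\in K^\star$. Concavity gives $R(z-y)>\epsilon/2$, so (7) and (8) imply $\lambda(z-q)>0$. The rule therefore does not stop, and the cut retains $K^\star$.

By Grünbaum's theorem [22], a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-\exp(-1)$ of its volume. Thus $\Delta(y)>\epsilon$ can hold for only $O(D\log(1/\sigma))$ rounds. The rule runs one round beyond this bound. Welfare is monotone, so the final gap is at most $\epsilon$.

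Each round uses $O(Db)$ offers. Each offer is elementary or is a combination of two of the $f^j$, which gives the bound on the number of parties. ∎

## Appendix D. Proof of Theorem 3

Select one *special* participant uniformly and independently from each class. Let $h$ be the special load, $Y$ the total quantity of all nonspecial participants, and $Q$ the common class total. Take
$$U(z)=z_h-CY,\qquad C\ge2,$$
so that $U^\star=1$. Adding $C$ to every load's marginal benefit and to every class $1$ producer's expected marginal cost makes all benefits and costs nonnegative. It leaves $U$ unchanged on $Z$.

A group with $k_s$ members of class $s$ contains all the special participants with probability
$$\prod_{s=0}^S\frac{k_s}{M}\le\Big(\frac kn\Big)^{S+1}.\tag{9}$$
Call such a group *complete*.

**(i)** At the zero state, a trade by an incomplete group has $Y\ge Q\ge z_h$. Unless it is zero, it is strictly unprofitable. Until the first complete group meets, the procedure therefore observes the same history for every selection. By (9), a complete group occurs within $T$ meetings with probability at most $\frac12$. Averaging over the selection gives a fixed selection for which this holds.

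For the start $z^c$, keep the slopes above with $C=2$ for quantities above $\frac12$, and give every order slope $2$ below $\frac12$. These utilities are concave, and the gap is at least $\frac12$.

For a trade $v$, let $Y'$ be the sum of the increases of nonspecial orders and $W$ the sum of all decreases. The gain is $v_h^+-2Y'-2W$. If the group is incomplete, the class total rises by at most $Y'$, so $v_h\le Y'+W$. The gain is then at most $-(Y'+W)$, and $Y'+W=0$ forces $v=0$. The preceding argument applies again.

**(ii) and (iii).** Take $C=1/(n\eta)$, which is at least $4$. Then $U(z^0)\ge-\frac12$ and $\Delta(z^0)\le\frac32$. Since welfare never decreases,
$$Y\le\frac{3}{2C}=\frac32n\eta$$
at all times.

An incomplete group omits the special member of some class, so its trade changes $Q$ by at most $\frac32n\eta$. Initially $Q=M\eta/2$. After $T\le1/(4n\eta)$ meetings of incomplete groups,
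$$U\le Q\le2n\eta T\le\tfrac12 .$$
The gap is then at least $\frac12\ge\Delta(z^0)/3$.

In (ii), inequality (9) and averaging give a selection for which all $T$ groups are incomplete with probability at least $\frac12$. In (iii), every group is incomplete. ∎
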